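# Sharp size bounds for high-accuracy semidefinite frequency estimation from arbitrary time samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mahata and Hyder approximate total variation minimization from arbitrary time samples by a semidefinite program whose size grows with the time-bandwidth product $T$. We determine how small such a program can be for the worst sampling set. Let the entrywise accuracy be $e^{-L}$, with $\ln T\ll L\ll T$. Among all semidefinite programs, with any number of auxiliary variables, the least matrix order is $T+(2/\pi^2+o(1))L\ln(T/L)$ for the atomic norm ball and $T+(1/\pi^2+o(1))L\ln(T/L)$ for the normalized covariance matrices. Both are attained with one Toeplitz matrix in a warped frequency variable. In the same regime, the Mahata–Hyder parameterization needs $T+(2/\pi+o(1))\sqrt{TL}$ lags. With only $T+o(\sqrt T)$ lags, its worst-case error exceeds $0.1$ for large $T$.**

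***Index Terms*—Atomic norm, line spectrum, nonuniform sampling, semidefinite lifts, frequency warping, lower bounds.**

## I. Introduction

### A. Problem statement and the main result

Fix sampling instants $0=t_1<\dots<t_M=T$. For $f\in[-1/2,1/2]$ put

$$\boldsymbol\gamma(f)=[\,e^{i2\pi ft_1}\ \cdots\ e^{i2\pi ft_M}\,]^{\mathsf T},\qquad \boldsymbol\Gamma(f)=\boldsymbol\gamma(f)\boldsymbol\gamma^*(f).$$

Gridless frequency estimation rests on two convex sets,

$$\mathbb B=\operatorname{conv}\{\phi\boldsymbol\gamma(f):|\phi|=1,\ |f|\le 1/2\},\qquad \mathbb K=\operatorname{conv}\{\boldsymbol\Gamma(f):|f|\le1/2\}.$$

The first is the unit ball of the atomic norm $\|\cdot\|_{\mathcal A}$ used in total variation minimization [2], [3]. The second generates the covariance cone through which Mahata and Hyder [1] implement both total variation minimization and gridless SPICE. They approximate this cone by two linear matrix inequalities (LMIs), of orders $d+1$ and $d$, where $d>T$.

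A *semidefinite set of order $r$* is an affine image of

$$\Big\{\boldsymbol x\in\mathbb R^p:\ \mathbf A_0+\sum_{k=1}^p x_k\mathbf A_k\succeq0\Big\},$$

where the $\mathbf A_k$ are $r\times r$ Hermitian matrices and $p$ is arbitrary. Several LMIs count as one block diagonal LMI. Two sets are *$\epsilon$-close* if every point of either set differs from some point of the other by at most $\epsilon$ in each entry. Our problem is the following.

*For $\mathbb X\in\{\mathbb B,\mathbb K\}$, find the least $r=r_{\mathbb X}(T,\epsilon)$ such that, for every sampling set with $t_M=T$, some semidefinite set of order $r$ is $\epsilon$-close to $\mathbb X$.*

Throughout, $L=\ln(1/\epsilon)$, and $C$ denotes an absolute constant that may change between occurrences. The *high-accuracy regime* is $T\to\infty$ with $L/\ln T\to\infty$ and $L/T\to0$.

**Theorem 1.** *Let $\kappa_{\mathbb B}=2/\pi^2$ and $\kappa_{\mathbb K}=1/\pi^2$. The following hold for $\mathbb X\in\{\mathbb B,\mathbb K\}$ and all sufficiently large $T$.*

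*(a) If $1\le L\le T$, then*

$$r_{\mathbb X}(T,\epsilon)\le T+\kappa_{\mathbb X}L\ln(T/L)+C(L+\ln T\ln\ln T).$$

*(b) If $41\ln T\le L\le T$, then*

$$r_{\mathbb X}(T,\epsilon)\ge T+\kappa_{\mathbb X}(L-40\ln T)\ln(T/L)-6 .$$

*In particular, in the high-accuracy regime,*

$$r_{\mathbb X}(T,\epsilon)=T+(\kappa_{\mathbb X}+o(1))\,L\ln(T/L).\tag{1}$$

The programs in (a) are explicit and have one LMI. For $\mathbb K$ and $L=o(T)$, their order is asymptotically at most half of that in [1].

Bound (b) holds for every sampling set containing the multiples of $1/2$ in $[0,T]$. For $\mathbb K$ these multiples need only occur as differences $t_j-t_k$, which can be arranged with $M=O(\sqrt T)$. We have not optimized the constants 40 and 41.

In Section III we compare (1) with the parameterization of [1]. There $d$ is chosen by counting prolate spheroidal eigenvalues, which permits $d=T+O(L\ln T)$. We show that this choice does not guarantee the intended accuracy, and we find the correct $d$ in the high-accuracy regime.

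### B. Relation to the literature

For integer sampling instants, exact programs of order $T+O(1)$ are standard [2], [3]. Smaller programs for subsampled grids, valid under conditions on the signal, are studied in [4]. For arbitrary instants the closest work is [1]. A single Toeplitz matrix is used for arbitrary arrays in [5]. On a line, that method amounts to the substitution $f=\frac12\cos\theta$ and has order about $\pi T$.

The second term in (1) resembles the prolate eigenvalue count of Landau and Widom [6] and its non-asymptotic versions [7], [8]. Those results concern linear spaces, and they imply neither half of Theorem 1. An approximating space does not come with an LMI for its moment cone. Conversely, an LMI of order $r$ can describe a bounded set of dimension about $r^2$, so counting dimensions gives only $r=\Omega(\sqrt T)$. The strong lower bounds for semidefinite lifts in [9], [10] concern combinatorial problems. We know of no earlier determination of the second-order term for $\mathbb B$ or $\mathbb K$.

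Changing variables to improve resolution is an established idea [11], and our warp borrows the hyperbolic sine of double exponential quadrature [12]. Fourier extensions [13] and the maps of [14] come arbitrarily close to two points per wavelength, which corresponds to the first term in (1). Lemma 1 also attains the second term, and it keeps the whole approximating curve near the target convex set. Sharp rates for interpolation from equispaced samples near the centre of the window appear in [15]. Theorem 2 concerns the edge of the window, which determines the accuracy in [1].

Our lower bound uses the factorization theorem for lifts [16] and a trace argument for nearly diagonal matrices, as in [17]. The new step is the construction of the test polynomials in Lemma 3. It uses zeros of para-orthogonal polynomials [18]. Their excess on an arc is the phenomenon studied in Totik's discrepancy theorem [19].

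## II. Theory

### A. A Toeplitz program in a warped frequency

A trigonometric polynomial of degree $d$ means a sum $p(\theta)=\sum_{|l|\le d}\hat p_le^{il\theta}$. We write $\|p\|_1=\sum_l|\hat p_l|$, and use the same notation for algebraic polynomials.

**Lemma 1.** *Let $S$ be sufficiently large and $1\le L\le 2S$. There are an integer*

$$d\le S+\pi^{-2}L\ln(S/L)+C(L+\ln S\ln\ln S),$$

*functions $\xi:[-\pi,\pi]\to[-1/2,1/2]$ and $\chi:[-\pi,\pi]\to[0,1]$, and polynomials $P_t(\theta)=\sum_{|l|\le d}c_l(t)e^{il\theta}$ with $P_{-t}=\overline{P_t}$, such that:*

*(a) $|P_t(\theta)-\chi(\theta)e^{i2\pi t\xi(\theta)}|\le\epsilon/4$ whenever $|t|\le S$ and $|\theta|\le\pi$;*

*(b) on a closed subinterval of $(-\pi,\pi)$ we have $\chi\ge1-\epsilon/4$, and $\xi$ is an increasing bijection from this subinterval onto $[-1/2,1/2]$.*

The proof is in Appendix A. Because (a) holds on the whole circle, no second LMI is needed to confine $\theta$ to an arc. Parseval's identity gives $\sum_l|c_l(t)|^2\le(1+\epsilon/4)^2$, so the coefficients stay bounded.

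*Proof of Theorem 1(a):* Let $\operatorname{Toep}(\nu)$ be the Hermitian Toeplitz matrix with entries $\nu_{j-k}$.

For $\mathbb K$, take $S=T$ and consider the matrices

$$\mathbf Q_{jk}=1+\sum_{|l|\le d}\{c_l(t_j-t_k)-c_l(0)\}\nu_l,\qquad \operatorname{Toep}(\nu)\succeq0,\quad\nu_0=1.\tag{2}$$

They form a semidefinite set of order $d+1$. By the Carathéodory–Fejér theorem, the feasible $\nu$ are the convex combinations of the sequences $\nu_l=e^{il\theta}$. For such a sequence, $\mathbf Q$ is within $\epsilon/2$ of

$$\chi(\theta)\boldsymbol\Gamma(\xi(\theta))+\{1-\chi(\theta)\}\boldsymbol\Gamma(0)\in\mathbb K .$$

By Lemma 1(b), every $\boldsymbol\Gamma(f)$ is within $\epsilon/2$ of one of these matrices. Convexity now shows that the two sets are $\epsilon$-close.

For $\mathbb B$, take $S=T/2$, put $\mathbf C_{jl}=c_l(t_j-T/2)$, and consider the vectors

$$\mathbf C\boldsymbol x,\qquad \begin{bmatrix}\nu_0&\boldsymbol x^*\\ \boldsymbol x&\operatorname{Toep}(\nu)\end{bmatrix}\succeq0,\quad \nu_0=1,\quad \boldsymbol x\in\mathbb C^{2d+1}.\tag{3}$$

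The order is $2d+2$. By [3], the feasible $\boldsymbol x$ are the convex combinations of the vectors $\phi\boldsymbol\omega(\theta)$, where $|\phi|=1$ and $\boldsymbol\omega(\theta)=(e^{il\theta})_{|l|\le d}$. The vector $\mathbf C\boldsymbol\omega(\theta)$ is within $\epsilon/4$ of

$$\chi(\theta)e^{-i\pi T\xi(\theta)}\boldsymbol\gamma(\xi(\theta))\in\mathbb B.$$

Lemma 1(b) gives the approximation in the other direction. ∎

To use (3) on data $\boldsymbol y$, drop the condition $\nu_0=1$, add the data constraint $\|\boldsymbol y-\mathbf C\boldsymbol x\|_\infty\le\epsilon\nu_0$, and minimize $\nu_0$. The optimum is at most $\|\boldsymbol y\|_{\mathcal A}$. Decompose the solution as $\boldsymbol x=\sum_k a_k\boldsymbol\omega(\theta_k)$ with $\sum_k|a_k|\le\nu_0$. This gives tones at the frequencies $\xi(\theta_k)$, of total amplitude at most $\|\boldsymbol y\|_{\mathcal A}$, which fit every sample within $2\epsilon\|\boldsymbol y\|_{\mathcal A}$. Thus $\epsilon$ acts as a backward error. Data constraints are not counted in $r_{\mathbb X}$.

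### B. A lower bound for all semidefinite programs

We first give a criterion that forces a large order and tolerates small perturbations.

**Lemma 2.** *Let $s_1,\dots,s_n\in\mathbb X$. Let $g_1,\dots,g_n$ be real affine functions that are nonnegative on $\mathbb X$ and $R$-Lipschitz for the entrywise maximum norm. Suppose that, for some $\delta>0$,*

$$g_i(s_i)\ge\delta,\qquad g_i(s_j)+2\epsilon R\le\delta/n^2\quad(j\ne i).$$

*Then every semidefinite set that is $\epsilon$-close to $\mathbb X$ has order at least $n-1$.*

*Proof:* Let $\mathbb S$ be such a set, of order $r$. Choose $\tilde s_j\in\mathbb S$ within $\epsilon$ of $s_j$. The functions $g_i+\epsilon R$ are nonnegative on $\mathbb S$. Their values $G_{ij}$ at $\tilde s_j$ satisfy $G_{ii}\ge\delta$ and $G_{ij}\le\delta/n^2$ for $j\neq i$.

Restrict the variables of the LMI to the affine hull of its feasible set, and restrict its matrix to the range attained at a relative interior point. This gives an equivalent, strictly feasible LMI $\mathbf A(\boldsymbol x)\succeq0$ of order at most $r$. By semidefinite duality, every affine function that is nonnegative on the feasible set equals $\operatorname{Tr}\{\mathbf Y\operatorname{diag}(\mathbf A(\boldsymbol x),1)\}$ for some $\mathbf Y\succeq0$. Hence $G_{ij}=\operatorname{Tr}(\mathbf Y_i\mathbf Z_j)$ with positive semidefinite factors of order at most $r+1$.

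After restricting to the range of $\sum_j\mathbf Z_j$ and applying a congruence, we may assume $\sum_j\mathbf Z_j=\mathbf I$. Then $\operatorname{Tr}\mathbf Y_i=\sum_jG_{ij}$ and $G_{ii}\le\operatorname{Tr}\mathbf Y_i\operatorname{Tr}\mathbf Z_i$. Therefore

$$r+1\ge\sum_i\operatorname{Tr}\mathbf Z_i\ge\sum_i\frac{G_{ii}}{\sum_jG_{ij}}\ge\frac n{1+1/n}>n-1 .$$

Since $r$ is an integer, $r\ge n-1$. ∎

The next lemma supplies the points and the functions. Put $I=[-\pi/2,\pi/2]$.

**Lemma 3.** *Let $m$ be a sufficiently large integer and $2\ln\ln m\le H\le m$. For some $n$ with*

$$m+\frac{2H}{\pi^2}\ln\frac mH-3\le n\le 2m,$$

*there are points $\theta_1,\dots,\theta_n\in I$, signs $\sigma_1,\dots,\sigma_n$, and real trigonometric polynomials $q,p_1,\dots,p_n$ of degree $m+1$ such that:*

*(a) $\|q\|_1\le m^6e^H$ and $\|p_i\|_1\le m^6e^H$;*

*(b) $q(\theta_i)=\sigma_i$, $\ \sigma_ip_i(\theta_i)\le-1/(2m)$, and $p_i(\theta_j)=0$ for $j\ne i$;*

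*(c) $|q+\eta p_i|\le1+\eta^2m^{26}$ on $I$, for every $\eta>0$.*

The proof is in Appendix B. We test $\mathbb B$ with these polynomials and $\mathbb K$ with their squares. This accounts for the factor two between $\kappa_{\mathbb B}$ and $\kappa_{\mathbb K}$.

*Proof of Theorem 1(b):* Put $m=\lfloor T\rfloor-1$.

For $\mathbb B$, take $H=L-40\ln m$. Write $y[t]$ for the entry of $\boldsymbol y$ at the instant $t$, and for $p$ of degree $m+1$ define

$$\langle p,\boldsymbol y\rangle=\sum_{|l|\le m+1}\hat p_l\,y[(l+m+1)/2].$$

Then $\langle p,\boldsymbol\gamma(f)\rangle=e^{i\pi(m+1)f}p(\pi f)$. Set

$$g_i(\boldsymbol y)=1+m^{-34}-\operatorname{Re}\langle q+m^{-30}p_i,\boldsymbol y\rangle,\qquad s_j=\sigma_je^{-i(m+1)\theta_j}\boldsymbol\gamma(\theta_j/\pi).$$

By Lemma 3(c), $g_i\ge0$ on $\mathbb B$. By Lemma 3(b), $g_i(s_i)\ge m^{-31}/2$ and $g_i(s_j)=m^{-34}$ for $j\ne i$. We may take $R=2m^6e^H$, so that $2\epsilon R=4m^{-34}$. As $n\le2m$, Lemma 2 applies for large $m$.

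For $\mathbb K$, take $H=(L-40\ln m)/2$. For each $|l|\le2m+2$, choose an entry $Q[l/2]=\mathbf Q_{jk}$ with $t_j-t_k=l/2$. Set

$$g_i(\mathbf Q)=\operatorname{Re}\sum_l\widehat{(p_i^2)}_l\,Q[l/2],\qquad s_j=\boldsymbol\Gamma(\theta_j/\pi).$$

Then $g_i(\boldsymbol\Gamma(f))=p_i(\pi f)^2\ge0$. Moreover $g_i(s_i)\ge1/(4m^2)$ and $g_i(s_j)=0$ for $j\ne i$. With $R=m^{12}e^{2H}$ we have $2\epsilon R=2m^{-28}$, and Lemma 2 applies again.

In both cases the order is at least $m+(2H/\pi^2)\ln(m/H)-4$. Finally, $m\ge T-2$ and $m/H\ge(T-2)/(L-2)\ge T/L$, which gives the stated bound. ∎

## III. Comparison of Toeplitz parameterizations

### A. Equispaced lags

For a tone of frequency $f$, the variables in [1] are $\nu_l=e^{i2\pi flh}$, $|l|\le d$, with $h=T/d$. Each entry of $\boldsymbol\Gamma(f)$ is computed as a fixed linear combination of them. Whatever coefficients are used, the worst-case error of this step is at least

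$$\mathcal E(d,h)=\sup_{|t|\le T}\ \min_{b_l}\ \max_{|f|\le1/2}\Big|e^{i2\pi ft}-\sum_{|l|\le d}b_le^{i2\pi flh}\Big|.$$

We also allow $T/d\le h<1$, so that the lags may extend beyond the window.

**Theorem 2.** *(a) Let $d>T$ and $A=-2(d+1)\ln\sin\{\pi T/(2d)\}$. Then*

$$\mathcal E(d,T/d)\ge\frac1{3\pi}\,e^{-A-\sqrt{12A}},\tag{4}$$

*and this bound already holds at the lag $t=T-T/(2d)$.*

*(b) In the high-accuracy regime, the least $d>T$ with $\mathcal E(d,T/d)\le\epsilon$ is*

$$T+(2/\pi+o(1))\sqrt{TL}.$$

*(c) In the same regime, the least $d>T$ with $\mathcal E(d,h)\le\epsilon$ for some $h\in[T/d,1)$ is*

$$T+(3/2+o(1))(TL^2/\pi^2)^{1/3}.$$

The proof is in Appendix C. If $d-T=o(\sqrt T)$, then $A\to0$, and the right side of (4) tends to $1/(3\pi)>0.1$. The three instants $0$, $T/(2d)$, $T$ suffice to produce this error.

When $\epsilon$ is a fixed negative power of $T$, the eigenvalue condition in [1] can be met with $d=T+O(\ln^2T)$, by [8]. That condition therefore does not control the error. The reason is that the truncation error in [1, eq. (28)] is later multiplied by the inverse of the prolate interpolation matrix, whose norm is not estimated there. For the value $T=80$ used in the simulations of [1], and $d=90$, the bound (4) exceeds $10^{-5}$.

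### B. Arbitrary increasing warps

Among Toeplitz parameterizations with an increasing warp, Lemma 1 remains optimal at much lower accuracies than Theorem 1(b) covers.

**Theorem 3.** *Let $T$ be sufficiently large and $4\ln\ln T\le L\le T$. Let $\vartheta:[-1/2,1/2]\to(-\pi,\pi)$ be strictly increasing. Suppose that for each $|t|\le T$ some trigonometric polynomial $P_t$ of degree $d$ satisfies $|P_t(\vartheta(f))-e^{i2\pi ft}|\le\epsilon$ for all $f$. Then*

$$d\ge T+\pi^{-2}\{L-\ln(L\ln T)-C\}\ln(T/L)-2 .$$

The proof is in Appendix B. The inverse of the bijection in Lemma 1(b) is such a warp. Hence the least possible $d$ is $T+(\pi^{-2}+o(1))L\ln(T/L)$ whenever $\ln\ln T\ll L\ll T$.

## IV. Conclusions

In the high-accuracy regime, the parameterization of Mahata and Hyder needs an excess of order $\sqrt{TL}$ over the time-bandwidth product. Changing the lag spacing lowers the excess to order $(TL^2)^{1/3}$. Warping the frequency lowers it to $\pi^{-2}L\ln(T/L)$ and removes one LMI. For the worst sampling set, no semidefinite program for the covariance set improves on this constant. For the atomic norm ball the optimal excess is asymptotically twice as large.

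These bounds are asymptotic and worst-case, and particular sampling sets can be easier. For $\epsilon>T^{-41}$, our second-order lower bound covers only the parameterizations of Theorem 3.

## Appendix

### A. Proof of Lemma 1

*1) A window:* For an integer $k\ge2$ let

$$D(w)=\Big(\frac{\sin 8w}{8w}\Big)^{2k},\qquad \chi_0(w)=\frac{\int_{w-3/2}^{w+3/2}D}{\int_{\mathbb R}D}.$$

We have $\int_{\mathbb R}D\ge1/(C\sqrt k)$, and $\int_x^\infty D\le16^{-k}x^{-2}$ for $x\ge1/2$. Take $k=\lceil L\rceil+k_0$ with a large absolute constant $k_0$. Then $0\le\chi_0\le1$ on $\mathbb R$, and

$$\chi_0(w)\ge1-\frac\epsilon4\quad(|w|\le1),\qquad \chi_0(w)\le\frac{\epsilon}{8w^2}\quad(|w|\ge2).\tag{5}$$

Both $\chi_0$ and $w^2\chi_0$ are entire functions of exponential type at most $16k$, bounded on $\mathbb R$. The Phragmén–Lindelöf theorem gives

$$|\chi_0(w)|\le\min(1,4|w|^{-2})\,e^{16k|\operatorname{Im}w|},\qquad w\in\mathbb C.\tag{6}$$

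*2) The warp:* Put

$$a=\pi S+2L,\qquad\Lambda=\ln(a/L)>1,\qquad y=\pi-1/\Lambda,\qquad\beta=(L+2\ln\Lambda+C_1)/y,$$

where the absolute constant $C_1>0$ is fixed in step 4. On the strip $|\operatorname{Im}v|<\pi$ define

$$u=a\tanh(v/2),\qquad w=(L/a)\sinh v,$$

$$X=u-Lw,\qquad \Psi=u+\beta v+(16k+L+1)w .$$

For real $v$, regard these as odd functions of $w$. On $w\ge0$, both $u$ and $v$ are increasing and strictly concave. For $w>0$,

$$u=\sqrt{a^2+L^2/w^2}-L/w,\qquad du/dw<L/w^2 .$$

Thus $X$ is strictly concave on $w\ge0$ and decreasing on $w\ge1$. Also $X|_{w=1}\ge\pi S$ and $X|_{w=2}\ge\pi S-L/2\ge0$. So $X$ attains its maximum $X_*\ge\pi S$ over $w\ge0$ at some $w_*\in(0,1)$, and $|X|\le X_*$ for $|w|\le2$.

Let $d=\lceil\pi^{-1}\Psi|_{w=2}\rceil$. At $w=2$ we have $u\le a$ and $v\le\Lambda+2$. Since $1/y=1/\pi+O(1/\Lambda)$,

$$d\le S+\pi^{-2}L\Lambda+C\{L+\Lambda\ln(2\Lambda)\}.$$

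This is the required bound, because $\Lambda=\ln(S/L)+O(1)$.

The map $w\mapsto\theta=\Psi/d$ is an increasing bijection of $\mathbb R$, and it sends $[-2,2]$ into $[-\pi,\pi]$. Define

$$\xi(\theta)=X/(2X_*),\qquad\chi(\theta)=\chi_0(w)\qquad\text{if }|w|\le2,$$

and $\xi=\chi=0$ otherwise. Part (b) holds on the interval corresponding to $|w|\le w_*$.

*3) Periodization:* Fix $|t|\le S$ and put $\tau=\pi t/X_*\in[-1,1]$. Define

$$G(\theta)=\chi_0(w)e^{i\tau X},\qquad\tilde G(\theta)=\sum_{j\in\mathbb Z}G(\theta+2\pi j).$$

Concavity gives $\Psi|_{w=2j}\le j\pi d$ for $j\ge1$. Hence, for $|\theta|\le\pi$ and $j\ne0$, the point $\theta+2\pi j$ corresponds to $|w|\ge2|j|$. By (5), the series converges uniformly and

$$|\tilde G(\theta)-\chi(\theta)e^{i2\pi t\xi(\theta)}|\le\frac\epsilon{32}\Big(1+\sum_{j\ne0}j^{-2}\Big)<\frac\epsilon7,\qquad|\theta|\le\pi.\tag{7}$$

*4) Truncation:* The Fourier coefficients of $\tilde G$ are

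$$c_l(t)=\frac1{2\pi d}\int_{\mathbb R}\chi_0(w)\,e^{i\tau X-il\Psi/d}\,\Psi'(v)\,dv.\tag{8}$$

Each of $u,v,w$ has positive imaginary part on $0<\operatorname{Im}v<\pi$. So $\Psi$ maps this strip to the upper half-plane. By (6) and the Schwarz–Pick lemma, on this strip

$$|\chi_0(w)e^{i\tau X}|\,e^{-\operatorname{Im}\Psi}\le\min(1,4|w|^{-2})\,e^{-\beta\operatorname{Im}v-\operatorname{Im}w},\qquad\frac{|\Psi'|}{\operatorname{Im}\Psi}\le\frac1{\sin(\operatorname{Im}v)}.$$

For $l<-d$, move the contour in (8) to $\operatorname{Im}v=y$. The factor $|w|^{-2}$ makes the vertical sides vanish in the limit. For $l>d$, use $\operatorname{Im}v=-y$ in the same way. Since $\sum_{l>d}e^{-lY/d}\le de^{-Y}/Y$ for $Y>0$, we obtain

$$\sum_{|l|>d}|c_l(t)|\le\frac{e^{-\beta y}}{\pi\sin y}\int_{\mathbb R}e^{-(L/a)\sin y\cosh x}dx\le C\Lambda^2e^{-\beta y}=Ce^{-C_1}\epsilon .$$

Here we used $\sin y\ge1/(2\Lambda)$, and $\int_{\mathbb R} e^{-b\cosh x}dx\le C\{1+\ln(1/b)\}$ for $0<b\le1$. The constant $C$ does not depend on $C_1$. Choose $C_1$ so that the sum is at most $\epsilon/10$. Together with (7), this proves (a). Replacing $t$ by $-t$ conjugates $\tilde G$, so $P_{-t}=\overline{P_t}$. ∎

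### B. Proofs of Lemma 3 and Theorem 3

We use two classical inequalities.

- *Hardy's inequality* [20]: if $g(z)=\sum_{k\ge0} b_kz^k$ is analytic on the closed unit disc, then $\sum_k|b_k|/(k+1)\le\frac12\int_{-\pi}^{\pi}|g(e^{i\theta})|\,d\theta$.
- *Videnskii's inequality* [21, Section 5.1]: a real trigonometric polynomial $p$ of degree $k\ge2$ satisfies $\max_I|p'|\le2k^2\max_I|p|$.

*1) A polynomial with excess phase:*

**Proposition 1.** *Let $m$ be sufficiently large and $2\ln\ln m\le H\le m$. There is a real polynomial $E$ of degree at most $2m$ such that $|E|\ge e^{-H/2}/2$ on the closed unit disc,*

$$\|E\|_1\le CHe^{H/2}\ln m,\qquad\arg E(-i)-\arg E(i)\ge\frac{2H}\pi\ln\frac mH-\frac\pi3 .$$

*Here $\arg E$ is a continuous branch on the disc.*

*Proof:* Let $F(z)=\exp\{-(2H/\pi)\arctan z\}=\sum_k a_kz^k$. On the unit disc $|\operatorname{Re}\arctan z|<\pi/4$, so $e^{-H/2}\le|F|\le e^{H/2}$. Put $\rho=e^{-H/m}$. Hardy's inequality, applied to the derivative of $F(\rho z)$, gives

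$$\sum_k|a_k|\rho^k\le1+CHe^{H/2}\int_{-\pi}^{\pi}\frac{d\theta}{|1+\rho^2e^{2i\theta}|}\le CHe^{H/2}\ln m .$$

Let $E$ be the Taylor polynomial of degree $2m$ of $F(\rho^2z)$. The bound on $\|E\|_1$ follows. The omitted coefficients have total modulus at most $\rho^{2m}CHe^{H/2}\ln m$. Therefore, for $|z|\le1$,

$$|E(z)/F(\rho^2z)-1|\le CHe^{-H}\ln m\le1/2 .$$

This gives the lower bound on $|E|$, and shows that the two arguments differ by at most $\pi/6$. Finally, $\arg F(\pm i\rho^2)=\mp(H/\pi)\ln\coth(H/m)$ and $\coth(H/m)\ge m/H$. ∎

*2) Interpolation nodes:* The function $B(z)=z^{2m+1}E(1/z)/E(z)$ is a Blaschke product of degree $2m+1$ with $B(0)=0$. Its phase on the circle,

$$\varphi(\theta)=(2m+1)\theta-2\arg E(e^{i\theta}),$$

therefore satisfies $\varphi'\ge1$. The equation $B=1$ has $2m+1$ distinct solutions $z_j$ on the circle, and we call their arguments *nodes*. By Proposition 1, the number $N$ of nodes in $I$ satisfies

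$$N\ge\frac{\varphi(\pi/2)-\varphi(-\pi/2)}{2\pi}-1\ge m+\frac{2H}{\pi^2}\ln\frac mH-1 .$$

The $z_j$ are the zeros of the polynomial $P=E(B-1)$. We have $\|P\|_1\le2\|E\|_1$ and $|P'(z_j)|\ge e^{-H/2}/2$. By synthetic division, each coefficient of $P(z)/(z-z_j)$ has modulus at most $\|P\|_1$. For a trigonometric polynomial $p$ of degree $m$, Lagrange interpolation of $e^{im\theta}p(\theta)$ now gives

$$\|p\|_1\le Cm^3(\ln m)\,e^H\max_{\text{nodes}}|p| .\tag{9}$$

*3) The polynomial $q$:* Let $V$ be the $N$-dimensional space of real trigonometric polynomials of degree $m$ that vanish at the $2m+1-N$ nodes outside $I$. Let $V'\subset V$ consist of those that vanish at one further point of the circle outside $I$. Then $\dim V'=N-1$, and nonzero members of $V'$ have at most $N-2$ zeros in $I$.

Apply Chebyshev's alternation theorem to the best approximation on $I$, from $V'$, of a member of $V\setminus V'$. The normalized error is a polynomial $q\in V$ with $\max_I|q|=1$ that takes alternating values $\sigma_j=\pm1$ at points $\theta_0<\dots<\theta_{N-1}$ of $I$. By (9),

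$$\|q\|_1\le Cm^3(\ln m)\,e^H.\tag{10}$$

Put $n=N-2$, so that $q'(\theta_i)=0$ for $1\le i\le n$.

The polynomial $q$ has $N-1$ zeros in $I$ and $2m+1-N$ outside. Hence it is a constant multiple of $\prod_{k=1}^{2m}\sin\{(\theta-\zeta_k)/2\}$ with real $\zeta_k$, and $(q'/q)'\le-m/2$. In particular,

$$\sigma_iq''(\theta_i)\le-m/2,\qquad1\le i\le n.\tag{11}$$

Videnskii's inequality gives $|q'|\le2m^2$ and $|q''|\le4m^4$ on $I$. Consecutive $\theta_j$ are thus at least $m^{-2}$ apart, and $\cos\theta_i\ge1/(2m^2)$ for $1\le i\le n$.

*4) Proof of Lemma 3:* Define

$$p_i(\theta)=\cos\theta\;q'(\theta)\cot\frac{\theta-\theta_i}2,\qquad 1\le i\le n.$$

Since $q'(\theta_i)=0$, this is a trigonometric polynomial of degree $m+1$. It vanishes at the other points among $\theta_1,\dots,\theta_n$, and $p_i(\theta_i)=2\cos\theta_i\,q''(\theta_i)$. With (11), this proves (b).

The bound $|\cot(x/2)|\le2/|x|$ for $|x|\le\pi$ gives $|p_i|\le8m^4$ on $I$, and $|p_i|\le2m^2\|q\|_1$ on the whole circle. By Parseval's identity and Cauchy–Schwarz, $\|p_i\|_1\le Cm^{5/2}\|q\|_1$. With (10), this proves (a).

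For (c), fix a sign $\sigma$ and put $G=1-\sigma q$, so that $0\le G\le2$ on $I$. We claim that

$$\sigma p_i\le m^{13}\sqrt G\quad\text{on }I.\tag{12}$$

Fix $\theta\in I$, and let $\delta=\pi/2-|\theta|\ge\cos\theta$ and $x=\delta\sqrt{G(\theta)/2}$. Both points $\theta\pm x$ lie in $I$, so Taylor's theorem gives $x|q'(\theta)|\le G(\theta)+2m^4x^2$. It follows that

$$\cos\theta\,|q'(\theta)|\le4m^4\sqrt{G(\theta)}.$$

This also holds when $x=0$, because the left side then vanishes. There are three cases.

- If $|\theta-\theta_i|\ge m^{-8}$, the last inequality gives $|p_i|\le8m^{12}\sqrt G$.
- If $|\theta-\theta_i|<m^{-8}$ and $\sigma=\sigma_i$, then $\sigma p_i(\theta)<0$. This follows from (b) and Videnskii's bound $|p_i'|\le32m^6$.
- If $|\theta-\theta_i|<m^{-8}$ and $\sigma=-\sigma_i$, then $G\ge1$ and $|p_i|\le8m^4$.

This proves (12). Consequently,

$$\sigma(q+\eta p_i)\le1-G+\eta m^{13}\sqrt G\le1+\eta^2m^{26}/4$$

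for both signs, which proves (c). ∎

*5) Proof of Theorem 3:* Apply Proposition 1 with $m=\lfloor2T\rfloor$ and $H=L-\ln(L\ln T)-C_2$. For a large absolute constant $C_2$ we have $\epsilon\|E\|_1<e^{-H/2}/2$. The condition $2\ln\ln m\le H\le m$ holds for large $T$.

Consider $g(f)=\operatorname{Re}\{e^{-i\pi mf}E(e^{i\pi f})\}$. The phase $\pi mf-\arg E(e^{i\pi f})$ passes through successive multiples of $\pi$ as $f$ crosses the band. So $g$ takes alternating signs, with modulus at least $e^{-H/2}/2$, at no fewer than

$$m+\frac{2H}{\pi^2}\ln\frac mH-\frac43$$

increasing points. Every exponential in $g$ has the form $e^{i2\pi ft}$ with $|t|\le T$. Replacing each by $P_t(\vartheta(f))$ changes $g$ by at most $\epsilon\|E\|_1$, and so preserves these signs. A real trigonometric polynomial of degree $d$ changes sign at most $2d$ times in $(-\pi,\pi)$. Hence $2d\ge m+(2H/\pi^2)\ln(m/H)-7/3$. The theorem follows from $m\ge2T-1$ and $m/H\ge T/L$. ∎

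### C. Proof of Theorem 2

Put $\theta_0=\pi h<\pi$ and $\lambda=-\ln\sin(\theta_0/2)$. With $\theta=2\pi hf$ and $\sigma=t/h$, the task is to approximate $e^{i\sigma\theta}$ on $J=[-\theta_0,\theta_0]$ by a trigonometric polynomial of degree $d$, where $|\sigma|\le T/h\le d$.

Define $U=U(y)>0$ by $\cosh U=e^\lambda\cosh(y/2)$. Convexity of $\ln\cosh$ gives

$$\lambda\coth U\le U-|y|/2\le\lambda\coth(|y|/2)\le\lambda(1+2/|y|).\tag{13}$$

*1) Lower bound:* For $\zeta\notin J+2\pi\mathbb Z$, let $b(\zeta)$ be the solution of

$$b+1/b=4e^{2\lambda}\sin^2(\zeta/2)-2,\qquad|b|<1.$$

This function is analytic and $2\pi$-periodic. It is $O(e^{-|\operatorname{Im}\zeta|})$ at infinity, and $b(\pm\pi+iy)=e^{-2U}$. Expanding a contour around $J$ to the boundary of the strip $|\operatorname{Re}\zeta|\le\pi$ gives

$$\oint e^{i\sigma\zeta}b(\zeta)^{d+1}d\zeta=-2\sin(\pi\sigma)\int_{\mathbb R}e^{\sigma y-2(d+1)U}dy,\qquad|\sigma|\le d .$$

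The right side vanishes for integer $\sigma$. We may therefore subtract any trigonometric polynomial of degree $d$ from $e^{i\sigma\zeta}$ on the left. Shrinking the contour to $J$ bounds the modulus of the left side by $4\pi$ times the approximation error.

Let $\sigma\in(0,T/h]$ be half an odd integer, and put $s=d+1-\sigma$ and $A=2(d+1)\lambda$. By (13), the error at this $\sigma$ is at least

$$\frac{e^{-A}}{2\pi}\int_0^\infty e^{-sy-2A/y}dy\ge\frac1{2\pi s}\,e^{-A-\sqrt{8As}}.\tag{14}$$

The last step keeps only $y\ge\sqrt{2A/s}$. Taking $h=T/d$ and $\sigma=d-1/2$ proves (a).

*2) Upper bound:* Let $\Omega(\zeta)$ be the Chebyshev polynomial of degree $2d+1$ evaluated at $e^\lambda\sin(\zeta/2)$. Its zeros $\zeta_k$ in the strip are simple and lie in $J$. Also $|\Omega|\le1$ on $J$, and $|\Omega(\pm\pi+iy)|=\cosh\{(2d+1)U\}$. For $\theta\in J$ with $\Omega(\theta)\ne0$, integrate

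$$\frac{\Omega(\theta)\,e^{i\sigma\zeta}}{2\,\Omega(\zeta)\sin\{(\zeta-\theta)/2\}}$$

around the strip. The residue at $\zeta=\theta$ is $e^{i\sigma\theta}$. The residues at the $\zeta_k$ are trigonometric polynomials in $\theta$ of degree $d$.

On the boundary, $|\sin\{(\zeta-\theta)/2\}|\ge\cos(\theta_0/2)\cosh(y/2)$. Moreover, (13) gives

$$(2d+1)U-|\sigma y|\ge2(d-T/h)U+2T\lambda\coth U .$$

Using $\coth U\ge\max(1,1/U)$ and $\int_{\mathbb R} dy/\cosh(y/2)=2\pi$, we obtain

$$\mathcal E(d,h)\le\frac2{\cos(\theta_0/2)}\exp\Big(-\max\big\{2T\lambda,\ 4\sqrt{(d-T/h)T\lambda}\big\}\Big).\tag{15}$$

*3) Asymptotics:* Write $d=T+k$ and $h=1-g/T$, so that $0<g\le k$. Both claimed values of $k$ are $o(T)$, so it suffices to consider $k=o(T)$. Then

$$A\sim2T\lambda\sim\frac{\pi^2g^2}{4T},\qquad T+g\le T/h=T+(1+o(1))g .$$

The prefactor in (14) is $e^{o(L)}$. So is the prefactor in (15) when $g\ge1$.

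For (b), we have $g\sim k$ and may take $s=3/2$. Fix $\delta\in(0,1)$. For large $T$, (14) exceeds $\epsilon$ whenever $\pi^2k^2/(4T)\le(1-\delta)L$, while (15) is below $\epsilon$ when $\pi^2k^2/(4T)\sim(1+\delta)L$. This proves (b).

For (c), let $k=O((TL^2)^{1/3})$, so that $A=o(L)$. The largest admissible $\sigma$ in (14) gives $s\le k+2-g$. Maximizing over $g$,

$$8As\le(1+o(1))\frac{2\pi^2g^2(k+2-g)}T\le(1+o(1))\frac{8\pi^2(k+2)^3}{27\,T}.$$

Accuracy $\epsilon$ therefore requires $8\pi^2k^3/(27T)\ge(1-o(1))L^2$. Conversely, with $g=2k/3$ the second term of the maximum in (15) is $(1+o(1))\{8\pi^2k^3/(27T)\}^{1/2}$. The two thresholds agree, which proves (c). ∎

## References

[1] K. Mahata and M. M. Hyder, "Frequency estimation from arbitrary time samples," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[2] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

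[3] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] M. Ferreira Da Costa and W. Dai, "Low dimensional atomic norm representations in line spectral estimation," arXiv:1701.08554, 2017.

[5] A. Govinda Raj and J. H. McClellan, "Single snapshot super-resolution DOA estimation for arbitrary array geometries," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[6] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.*, vol. 77, 1980.

[7] A. Osipov, "Certain upper bounds on the eigenvalues associated with prolate spheroidal wave functions," *Appl. Comput. Harmon. Anal.*, vol. 35, 2013.

[8] S. Karnik, J. Romberg, and M. A. Davenport, "Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences," arXiv:2006.00427, 2020.

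[9] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[10] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300, 2026.

[11] D. Kosloff and H. Tal-Ezer, "A modified Chebyshev pseudospectral method with an $O(N^{-1})$ time step restriction," *J. Comput. Phys.*, vol. 104, 1993.

[12] H. Takahasi and M. Mori, "Double exponential formulas for numerical integration," *Publ. RIMS*, vol. 9, 1974.

[13] B. Adcock and D. Huybrechs, "On the resolution power of Fourier extensions for oscillatory functions," arXiv:1105.3426, 2011.

[14] B. Adcock, J. Martín-Vaquero, and M. Richardson, "Resolution-optimal exponential and double-exponential transform methods for functions with endpoint singularities," arXiv:1510.07027, 2015.

[15] W. Huang and H. Zhang, "Sharp rates for optimal recovery of bandlimited functions from localized oversampling," arXiv:2611.11461, 2026.

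[16] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[17] T. Lee, Z. Wei, and R. de Wolf, "Some upper and lower bounds on PSD-rank," *Math. Program.*, vol. 162, 2017.

[18] W. B. Jones, O. Njåstad, and W. J. Thron, "Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle," *Bull. London Math. Soc.*, vol. 21, 1989.

[19] V. Totik, "Distribution of simple zeros of polynomials," *Acta Math.*, vol. 170, 1993.

[20] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[21] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
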